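# A short consistency proof for kernel identification of a memoryless cascade

Claude

*Autonomous unpublished manuscript*

A self-contained proof is given of the theorem of Greblicki and Krzyżak on classical and sequential kernel identification of a cascade of two subsystems. The setting is that of their proof: square-integrable outputs, regressions continuous and input densities regular and positive on compact sets, kernels with integrable Fourier transforms, and a slowly shrinking bandwidth, with monotonicity conditions in the sequential case. The argument needs consistency neither of a density estimate nor of the estimated inverse, and the convergence obtained is uniform.

## 1. Introduction and preliminaries

We consider two memoryless noisy subsystems in a cascade. The first has input $U\in R^p$ and output $X$. The second receives $X$ and a further input $V\in R^s$, and has output $Y$. The data are $n$ independent copies of $(U,V,X,Y)$. Put $q=p+s$ and

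$$\Phi(u)=E\{X\mid U=u\},\qquad \Psi(u,v)=E\{Y\mid U=u,V=v\}.$$

Throughout, $A\subset R^p$ and $B\subset R^s$ are compact, $D=A\times B$, and norms are euclidean.

For invertible $\Phi$, Greblicki and Krzyżak (1979) showed that the mean-square optimal cascade consists of a submodel $M1$ given by $\Phi$ and a submodel $M2$ given by $\Psi(\Phi^{-1}(\xi),v)$. They formed kernel estimates $\Phi_n,\Psi_n$ and replaced $\Phi^{-1}(\xi)$ by a *pseudo-inversion* $\Phi_n^+(\xi)$, meaning any minimizer of $\|\Phi_n(u)-\xi\|$ over $u\in A$. Their main result, Theorem 7, is that

$$\Psi_n(\Phi_n^+(\xi),v)\xrightarrow{p}\Psi(\Phi^{-1}(\xi),v),\qquad \xi\in\Phi(A),\ v\in B, \tag{1.1}$$

under conditions on the moments, densities, kernels and bandwidth. Some of these are left implicit in their statement. In particular, the conditions for $\Psi_n$ must concern the joint density of $(U,V)$ and the dimension $q$. Section 4 writes them out.

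Their proof passes through four theorems and two lemmas, and refers to the literature for the probabilistic estimates. The shortest route we know using standard tools has the same five steps:

1. bound the fluctuations of the kernel sums;
2. find the uniform limits of the numerators and denominators;
3. pass to the quotients;
4. prove that the minimizer converges, as in van der Vaart (1998, § 5.2);
5. substitute this random point into $\Psi_n$.

We keep the first step and do it once for all four estimates. Steps 2 and 3 are replaced by checking the sign of one function, and steps 4 and 5 by one compactness argument and the triangle inequality. The omitted conclusions can in fact fail under our hypotheses, since the densities may be discontinuous and $\Phi$ need not be invertible. Sections 2 and 3 contain the proof.

## 2. Estimates of $\Phi$ and $\Psi$

Let $(W_j,Z_j)$ be independent copies of a pair of random vectors $(W,Z)$, where $W\in R^d$ has density $f$. Let $m(w)=E\{Z\mid W=w\}$ and let $C\subset R^d$ be compact. For a kernel $L$ write $L_h(x)=h^{-d}L(x/h)$, and put

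$$f_n(w)=\frac1n\sum_{j=1}^nL_{h_j}(w-W_j),\qquad g_n(w)=\frac1n\sum_{j=1}^nZ_jL_{h_j}(w-W_j),\qquad m_n=\frac{g_n}{f_n}. \tag{2.1}$$

Given positive numbers $\{h(n)\}$, we take $h_j=h(n)$ for the *classical* estimate and $h_j=h(j)$ for the *sequential* one. With kernels $K_1$ on $R^p$ and $K_2$ on $R^s$, the estimates $\Phi_n$ and $\Psi_n$ are the two cases

$$W=U,\quad Z=X,\quad L=K_1,\quad C=A,\quad d=p, \tag{2.2}$$

$$W=(U,V),\quad Z=Y,\quad L(u,v)=K_1(u)K_2(v),\quad C=D,\quad d=q. \tag{2.3}$$

The classical estimate is due to Nadaraya (1964) and Watson (1964). Uniform consistency of sequential estimates was studied by Yamato (1971) for densities and by Ahmad and Lin (1976) for regressions. Lemma 1 below is the Fourier argument of Parzen (1962), which Bierens (1983), among others, applied to regression. Devroye (1978) used a lower bound on local mass in place of a continuous density. Centring at $m(w)$ and separating near from distant observations is standard for local averages; see Stone (1977). Locating an estimate by a sign is familiar from robust estimation; see Huber (1964) and, for robust smoothers, Härdle and Luckhaus (1984).

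We use four conditions. Section 4 derives them from those of Greblicki and Krzyżak.

**(H1)** $L$ is a continuous probability density whose transform $k(t)=\int L(x)e^{it\cdot x}dx$ is absolutely integrable, $h(n)\to0$, and $nh^{2d}(n)\to\infty$. In the sequential case, also $\{h(n)\}$ is non-increasing and $|k(\lambda t)|\le|k(t)|$ for all $t$ and all $\lambda\ge1$.

**(H2)** $E\|Z\|^2<\infty$, and $m$, defined on $C$ and on the range of $W$, is continuous at each point of $C$.

**(H3)** There is $\gamma>0$ such that $EL_h(w-W)\ge\gamma$ for all $w\in C$ and all small $h$.

**(H4)** Either $f$ and $mf$ are bounded, or $\|x\|^dL(x)\to0$ as $\|x\|\to\infty$.

**Lemma 1**
*If (H1) holds and $E\|Z\|^2<\infty$, then*

$$\Delta_n=\sup_w|f_n(w)-Ef_n(w)|+\sup_w\|g_n(w)-Eg_n(w)\|\xrightarrow{p}0 .$$

*Proof.* By Fourier inversion, $L$ is bounded and $L_h(x)=(2\pi)^{-d}\int k(ht)e^{-it\cdot x}dt$ for every $x$. Hence

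$$g_n(w)=(2\pi)^{-d}\int G_n(t)e^{-it\cdot w}dt,\qquad G_n(t)=\frac1n\sum_{j=1}^n k(h_jt)Z_je^{it\cdot W_j}.$$

The summands are independent, and $|k(h_jt)|\le|k(h(n)t)|$ for both estimates. Therefore

$$E\|G_n(t)-EG_n(t)\|^2\le n^{-1}|k(h(n)t)|^2E\|Z\|^2 .$$

Fubini's theorem and the Cauchy–Schwarz inequality give

$$E\sup_w\|g_n(w)-Eg_n(w)\|\le\int E\|G_n(t)-EG_n(t)\|\,dt\le\left(\frac{E\|Z\|^2}{nh^{2d}(n)}\right)^{1/2}\int|k(t)|\,dt\to0 .$$

For $f_n$, take $Z=1$. □

**Theorem 1** (uniform consistency of $m_n$)
*Assume (H1)–(H4) and let $\varepsilon>0$. With probability tending to one, $f_n>0$ and $\|m_n-m\|<2\varepsilon$ everywhere on $C$.*

*Proof.* Both assertions follow if the function

$$R_n=2\varepsilon f_n-\|g_n-mf_n\|$$

is positive on $C$. Put $M=\max_C\|m\|$ and

$$r(h)=\inf_{w\in C}E\big\{\big(2\varepsilon-\|m(W)-m(w)\|\big)L_h(w-W)\big\},$$

which is finite because $L$ is bounded. Replacing $f_n$ and $g_n$ by their means changes $R_n$ by at most $(1+M+2\varepsilon)\Delta_n$. Since

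$$Eg_n(w)-m(w)Ef_n(w)=\frac1n\sum_{j=1}^nE\{(m(W)-m(w))L_{h_j}(w-W)\}$$

and $L\ge0$, it follows that

$$\inf_CR_n\ge\frac1n\sum_{j=1}^nr(h_j)-(1+M+2\varepsilon)\Delta_n. \tag{2.4}$$

By (H2) and compactness there is $\delta>0$ such that $\|m(W)-m(w)\|\le\varepsilon$ whenever $w\in C$ and $\|W-w\|\le\delta$. So, for small $h$, (H3) gives

$$r(h)\ge\varepsilon\gamma-\sup_w\int_{\|x\|>\delta}\rho(w-x)L_h(x)\,dx,$$

where $\rho=(\|m\|+M)f$ is integrable. The last integral is at most each of

$$\|\rho\|_\infty\int_{\|x\|>\delta/h}L(x)\,dx\qquad\text{and}\qquad\|\rho\|_1\,\delta^{-d}\sup_{\|x\|>\delta/h}\|x\|^dL(x),$$

and by (H4) one of these tends to zero with $h$. Thus $\liminf_{h\to0}r(h)\ge\varepsilon\gamma$. The average in (2.4) is either $r(h(n))$ or the Cesàro mean of that sequence, so its lower limit is also at least $\varepsilon\gamma>0$. Now apply Lemma 1. □

## 3. Submodel $M2$

We ask only that $\Psi$ depend on $u$ through $\Phi(u)$:

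$$\Phi(u^*)=\Phi(u)\ \text{ implies }\ \Psi(u^*,v)=\Psi(u,v),\qquad u,u^*\in A,\ v\in B. \tag{3.1}$$

This is automatic when $\Phi$ is one-to-one on $A$.

**Theorem 2** (uniform consistency of $\Psi_n(\Phi_n^+(\cdot),\cdot)$)
*Assume (3.1), and (H1)–(H4) in both cases (2.2) and (2.3). Let $\varepsilon>0$. For the classical and for the sequential estimates, there are events of probability tending to one on which a pseudo-inversion exists and every pseudo-inversion satisfies*

$$\|\Psi_n(\Phi_n^+(\Phi(u)),v)-\Psi(u,v)\|<2\varepsilon\qquad\text{for all }(u,v)\in D.$$

*In particular, if $\Phi$ is one-to-one on $A$, then (1.1) holds uniformly in $\xi$ and $v$.*

*Proof.* The set

$$F=\{(u,u^*,v)\in A\times A\times B:\ \|\Psi(u^*,v)-\Psi(u,v)\|\ge\varepsilon\}$$

is compact. By (3.1), the continuous function $\|\Phi(u^*)-\Phi(u)\|$ has no zero on $F$, so it is at least $2\delta$ there for some $\delta>0$.

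By Theorem 1, with probability tending to one both denominators are positive, $\|\Phi_n-\Phi\|<\delta$ on $A$, and $\|\Psi_n-\Psi\|<\varepsilon$ on $D$. On this event $\Phi_n$ is continuous on $A$, so minimizers exist. Any $u^*=\Phi_n^+(\Phi(u))$ satisfies

$$\|\Phi(u^*)-\Phi(u)\|<\delta+\|\Phi_n(u^*)-\Phi(u)\|\le\delta+\|\Phi_n(u)-\Phi(u)\|<2\delta. \tag{3.2}$$

Hence $(u,u^*,v)\notin F$, and

$$\|\Psi_n(u^*,v)-\Psi(u,v)\|<\varepsilon+\|\Psi(u^*,v)-\Psi(u,v)\|<2\varepsilon. \qquad\square$$

Inequality (3.2) is the usual one of minimum distance estimation. It also occurs in the proof of Theorem 5 of Greblicki and Krzyżak.

## 4. Assumptions of the original theorem

Greblicki and Krzyżak state their Theorem 7 under the "appropriate assumptions" of their Theorems 3 and 4, which they apply to (2.2) and (2.3). The next statement spells these out. It omits their decay and square-integrability conditions on the kernel, which we do not need to assume. We treat the subscripts $n$ in their limit, and the $h(n)$ in their sequential estimate of $\Psi$, as misprints.

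**Theorem 3** (pointwise consistency; Greblicki and Krzyżak (1979), Theorem 7)
*Let $\Phi$ be one-to-one on $A$, $E\|X\|^2<\infty$ and $E\|Y\|^2<\infty$. In both cases (2.2) and (2.3), let $f$ and $mf$ be uniformly continuous and $\inf_Cf>0$. Let $K_1,K_2$ be continuous probability densities with absolutely integrable Fourier transforms, and let $h(n)\to0$ and $nh^{2q}(n)\to\infty$. Then (1.1) holds for the classical estimates.*

*It also holds for the sequential estimates if, in addition, $\{h(n)\}$ is non-increasing and both transforms are real and, in each argument, non-decreasing on the negative half-line and non-increasing on the positive one.*

*Proof.* We check the hypotheses of Theorem 2. Uniformly continuous integrable functions are bounded, which gives (H4). For some $c,\delta>0$ we have $f\ge c$ within distance $\delta$ of $C$. There $m=(mf)/f$ is continuous, which gives (H2). Also $EL_h(w-W)\ge c\int_{\|x\|\le\delta/h}L(x)dx\to c$ for $w\in C$, which gives (H3).

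The first part of (H1) is immediate. In the sequential case, moving one coordinate at a time shows that each transform satisfies $k(\lambda t)\le k(t)$ for $\lambda\ge1$. Letting $\lambda\to\infty$ gives $k\ge0$, by the Riemann–Lebesgue lemma. Thus $0\le k(\lambda t)\le k(t)$, and the product of the two transforms inherits this property. □

**Remark 1**
Theorem 2 also covers inputs confined to $A$ and $B$, whose densities jump at the boundary. Indeed, (H3) holds whenever $C$ is convex with non-empty interior, $f\ge c>0$ on $C$, and $L$ is continuous with $L(0)>0$. To see this, choose $\theta>0$ with $L\ge L(0)/2$ on $\theta(C-C)$. For $w\in C$ and $\theta h\le1$, integration over $w+\theta h(C-w)\subset C$ gives

$$EL_h(w-W)\ge c\,\theta^d\,\mathrm{vol}(C)\,L(0)/2 .$$

For independent $U$ and $V$, the expectation in (H3) factorizes, so the inputs can be checked separately.

**Remark 2**
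The printed Theorem 7 mentions only lower bounds on the marginal densities. Without the assumptions inherited from the earlier theorems it would be false. Let $(U,V)$ be uniform on $[0,1]^2\cup[1,2]^2$, with $A=B=[0,2]$, $X=U$ and $Y=0$. Both marginals are uniform. Yet every continuous function vanishing on the two squares is a version of $\Psi$, so the distribution does not determine $\Psi(1/2,3/2)$.

A lower bound on the joint density on an arbitrary compact $D$, with no regularity, is also insufficient. If $B$ has an isolated point $b$, both the density and $\Psi$ can be altered on the null set $A\times\{b\}$.

**Remark 3**
The bandwidth condition cannot be read as $nh^{2p}(n)\to\infty$, even when $s=p=1$. Take the classical estimates with the kernel $\max(1-|x|,0)$ and $5nh^2=\log\log n$. Let $U,V$ be independent standard normal, $A=B=[0,1]$ and $Y=1$. Let $X\in\{0,1\}$ have regression $\Phi(u)=e^{-1/|u|}$, with $\Phi(0)=0$.

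Put $a=1/(2\log n)$. With probability at least $1-1/n$, we have $X_j=0$ whenever $|U_j|\le a$. By Theorem 1 the denominator of $\Phi_n$ is positive on $A$ with probability tending to one. On both events, every point of $[0,a-h]$ is an admissible value of $\Phi_n^+(0)$.

For large $n$ there are at least $n^{1/3}$ disjoint open squares of side $2h$ centred on $[0,a-h]\times\{0\}$. Each contains no $(U_j,V_j)$ with probability at least $(1-4h^2)^n\ge1/\log n$. These events are pairwise negatively correlated, since $1-\alpha-\beta\le(1-\alpha)(1-\beta)$. The number $J$ of empty squares therefore satisfies $\operatorname{Var}J\le EJ\to\infty$, and $P(J=0)\to0$. At the centre of an empty square $\Psi_n$ is $0/0$, whereas $\Psi=1$. So (1.1) fails at $\xi=v=0$ for this choice of minimizer.

## 5. Final remarks

Condition (3.1) is necessary for the conclusion of Theorem 2, because two inputs with the same value of $\Phi$ receive the same estimate. It holds without any invertibility when

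$$X=\Phi(U)+z_1,\qquad Y=S(X,V,z_2),$$

and the noise $(z_1,z_2)$ is independent of $(U,V)$, for then $\Psi(u,v)=ES(\Phi(u)+z_1,v,z_2)$. Under (H1)–(H4), the algorithm of Greblicki and Krzyżak therefore identifies the submodel $M2$ of such a cascade even if the pseudo-inversions do not converge.
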